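# Learning-Rate Decay Steers LoRA Along the Nuclear-Norm Path (and Past Its Spurious Local Minima)

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of low-rank adaptation (LoRA) can have spurious local minima unless the rank is quadratic in the condition number $\kappa$. Kim, Kim and Ryu argued informally that training avoids them. We prove that it does when the layer is wide and the gradients are noise-dominated. In this regime, SGD is a Gaussian cloud whose center follows the gradient flow of a weight-decayed loss, with decay proportional to the learning rate. As the learning rate decreases, the center tracks the *global* minimizer of nuclear-norm regularized full fine-tuning. This holds from any nondegenerate initialization, including a spurious local minimum, and for any condition number, provided the regularization path fits within the LoRA rank. For strongly convex losses with a rank-$r_\star$ minimizer, rank about $\kappa r_\star/4$ suffices, whereas a benign landscape requires about $\kappa^2r_\star/4$. The number of steps is nearly linear in the width.

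## 1 Introduction

Low-rank adaptation (Hu et al., 2022) fine-tunes a frozen $m\times n$ weight matrix by adding a trainable product
$$X=AB^\top,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r}.$$
Kim, Kim and Ryu (2025) studied its loss under restricted strong convexity and smoothness. They showed that a second-order stationary point either solves the full fine-tuning problem or "fails loudly", with full rank and large magnitude. They argued that implicit biases make failure unlikely, and left a rigorous analysis open.

The landscape cannot settle this question. If the loss has condition number $\kappa$ and a minimizer of rank $r_\star$, spurious local minima can occur whenever $r<(\kappa-1)^2r_\star/4$, whatever the weight decay (Ouyang et al., 2025; McRae and Zhang, 2026). An explanation must come from the dynamics.

Two findings of Kim et al. suggest where to look. A rank-deficient point is never a spurious local minimum. Also, in their Table 1, the rank of the nuclear-norm regularized minimizer falls as the regularization grows. An optimizer that lowered the regularization slowly would therefore always have the rank it needs. We show that SGD does this by itself.

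**Contribution.** We analyze SGD with no regularizer, projection or restart, on a wide layer with noisy labels or gradients.

1. The learning rate acts as a nuclear-norm penalty of order one, and SGD with a decaying learning rate tracks the global minimizer of the penalized loss (Theorem 1). No relation between $r$ and $\kappa$ is assumed.
2. In the worst case over strongly convex losses, $r+1>\frac{(\kappa+1)^2}{4\kappa}r_\star$ suffices for global convergence (Corollary 1).
3. On the standard hard instance, SGD started at a spurious local minimum stays there if its peak learning rate is small, and reaches the global minimum if it is large (Proposition 1).

### 1.1 Prior works

**Theory of LoRA and low-rank optimization.** Landscape results for LoRA include Jang et al. (2024), Kim et al. (2025) and Zhang et al. (2026). The role of rank deficiency goes back at least to Journée et al. (2010). The sharp threshold $(\kappa-1)^2r_\star/4$ is due to Zhang (2025), Ouyang et al. (2025) and McRae and Zhang (2026). Trajectory analyses typically need a very small initialization, together with near-isometry (Stöger and Soltanolkotabi, 2021) or assumptions on the trajectory (Li et al., 2021). Purpose-built methods attain rank linear in $\kappa$ (Liu and Barber, 2020) or follow a regularization path explicitly (Mishra et al., 2013).

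**Label noise.** Near interpolation, label noise penalizes the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). For matrix factorization this is a weighted nuclear norm (Gatmiry et al., 2023; Ding et al., 2024). The two works closest to ours are Pillaud-Vivien et al. (2022), who relate label noise to the Lasso for diagonal networks, and Stéphanovitch and Stromme (2026), who prove low-rank recovery at factor width $r\ge m+n$ with vanishing step size. Neither setting has spurious local minima. Here $r$ is fixed, the iterates are far from interpolation, and the fluctuations are as large as the signal.

**Noise as smoothing.** Kleinberg et al. (2018) and Sato and Iiduka (2023) view SGD as descent on a smoothed loss, which they assume to be well behaved. Zhou et al. (2019) escape a spurious minimum of a small convolutional network with injected noise. Ozgul et al. (2026) study learning-rate decay for global optimization. Our smoothed loss may retain spurious minima. High-dimensional limits of SGD (Ben Arous et al., 2022; Collins-Woodfin et al., 2023) track summary statistics over bounded times. We need a general covariance and times long enough to leave saddle points.

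### 1.2 Notation and preliminaries

**Matrix notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. For linear maps between matrix spaces we use the operator norm $\|\cdot\|_{\rm op}$ and the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$. We write $\operatorname{dil}(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$.

**LoRA.** Let $d=m+n$ and stack the factors as $W=(A,B)\in\mathbb R^{d\times r}$. The full fine-tuning loss is $f(X)$, and the LoRA loss is $F(W)=f(AB^\top)$. The derivative of $W\mapsto AB^\top$ and its adjoint are
$$J_Wv=v_AB^\top+Av_B^\top,\qquad J_W^*G=\operatorname{dil}(G)W.$$

**Stochastic gradient descent.** Let $\mathcal H$ be a positive definite operator on $\mathbb R^{m\times n}$, and let $\Phi_k\sim N(0,\mathcal H)$ be independent. With $X_k=A_kB_k^\top$, SGD is
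$$W_{k+1}=W_k-\mu_kJ_{W_k}^*G_k.\tag{1}$$
We treat two models for the stochastic gradient $G_k$.

- **Model (a): online least squares.** Labels are $y_k=\langle\Phi_k,X_\star\rangle+\sigma\varepsilon_k$ with independent $\varepsilon_k\sim N(0,1)$, and $G_k=(\langle\Phi_k,X_k\rangle-y_k)\Phi_k$. Here $f(X)=\frac12\langle X-X_\star,\mathcal H(X-X_\star)\rangle$.
- **Model (b): nonlinear loss with Gaussian gradient noise.** Here $G_k=\nabla f(X_k)+\sigma\Phi_k$.

Throughout, $\sigma^2\ge\log^2d$. In model (a), cleaner labels can be brought to this level by adding noise.

### 1.3 Learning rate and nuclear norm regularization

Let $P=\frac1d\mathbb E\,\Phi\Phi^\top$, $Q=\frac1d\mathbb E\,\Phi^\top\Phi$ and $\Lambda=\operatorname{diag}(P,Q)$. Define
$$F_\lambda(W)=F(W)+\tfrac\lambda2\langle W,\Lambda W\rangle,\qquad f_\lambda(X)=f(X)+\lambda\|P^{1/2}XQ^{1/2}\|_*.$$
Minimizing $F_\lambda$ is equivalent to minimizing $f_\lambda$ over matrices of rank at most $r$ (Recht et al., 2010). If $P$ and $Q$ are multiples of the identity, these are ordinary weight decay and the ordinary nuclear norm. We write $\tilde\nabla f=P^{-1/2}\nabla f\,Q^{-1/2}$.

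A learning rate $\mu$ will correspond to $\lambda=\mu\sigma^2d/2$. Given $0<\lambda_-<\lambda_+$, we use the exponential schedule
$$\mu_k=\frac{2\lambda_k}{\sigma^2d},\qquad \lambda_k=\max\Big\{\lambda_-,\ \lambda_+\Big(1-\frac{2}{\sigma^2d\log^3d}\Big)^k\Big\}.\tag{2}$$
It reaches $\lambda_-$ by step $k_{\rm end}=\lceil\frac12\sigma^2d\log^3d\cdot\log(\lambda_+/\lambda_-)\rceil$.

## 2 Main assumptions

The positive parameters $r,q,\theta,\alpha,\beta,\eta,\lambda_\pm,R_0$ are fixed. The width $d$ is large, and $m,n\ge\theta d$.

### 2.1 Existence of a low-rank path

**Assumption 1.** For every $\lambda\in[\lambda_-,\lambda_+]$, $f_\lambda$ has a global minimizer $X_\lambda$, and $\sigma_{r+1}(\tilde\nabla f(X_\lambda))\le\lambda-\eta$.

Optimality gives $-\tilde\nabla f(X_\lambda)\in\lambda\,\partial\|P^{1/2}X_\lambda Q^{1/2}\|_*$. So the singular values of $\tilde\nabla f(X_\lambda)$ are at most $\lambda$, and at least $\operatorname{rank}X_\lambda$ of them equal $\lambda$. Assumption 1 thus says that $\operatorname{rank}X_\lambda\le r$ with a margin. If the rank decreases with $\lambda$, as Kim et al. observed, the rank requirement binds only at the final value $\lambda_-$.

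### 2.2 Restricted strong convexity and smoothness

**Assumption 2.** For every $\lambda\in[\lambda_-,\lambda_+]$ and every $X$ of rank at most $3r$,
$$\langle\nabla f(X)-\nabla f(X_\lambda),X-X_\lambda\rangle\ge\alpha\|X-X_\lambda\|^2.$$

This is the one-point condition of Kim et al., imposed along the path and without a radius bound.

**Assumption 3.** We have $f(X)=\frac12\langle X,\mathcal HX\rangle+g(X)$ with $\alpha I\preceq\mathcal H\preceq\beta I$. There is an orthogonal projection $\Pi$ of rank at most $q$ with $g=g\circ\Pi$. Moreover $\|\nabla g(0)\|\le\beta$, and in operator norm $\nabla^2g$ is bounded by $\beta$ and $\beta$-Lipschitz.

The covariance $\mathcal H$ is otherwise arbitrary. In model (a), $g$ is affine. In model (b), $g$ may be nonconvex, but it has bounded intrinsic dimension.

Taking $X=0$ in Assumption 2 shows that $\|X_\lambda\|\le\beta/\alpha$, and that $X_\lambda=0$ when $\lambda\ge\|\tilde\nabla f(0)\|_2$.

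## 3 Global convergence of LoRA training

### 3.1 LoRA training follows the path of global minimizers

**Theorem 1.** *For every $\varepsilon>0$ there is $d_0$, depending only on $\varepsilon$ and the fixed parameters, such that the following holds for $d\ge d_0$.*

*Suppose Assumptions 1–3 hold and $\lambda_+\ge\|\tilde\nabla f(0)\|_2+\eta$. Run (1)–(2), in either model, from any $W_0$ with $\|W_0\|\le R_0$ and $\sigma_r(A_0)\ge1/R_0$. Fix a step $k$ with $\sigma^2d\log^2d\le k\le k_{\rm end}$.*

*Then, on an enlarged probability space, there are a random $\bar W=(\bar A,\bar B)$ and an independent standard Gaussian $\xi\in\mathbb R^{d\times r}$ such that, with probability at least $1-\varepsilon$:*

1. $\big\|W_k-\bar W-\sqrt{\lambda_k/d}\;\xi\big\|\le\varepsilon$.
2. $F_{\lambda_k}(\bar W)\le\min f_{\lambda_k}+\varepsilon$ *and* $\|\bar A\bar B^\top-X_{\lambda_k}\|\le\varepsilon$.
3. $\Big|f(X_k)-\min f_{\lambda_k}-\dfrac{r\lambda_k^2\operatorname{tr}\mathcal H}{2d^2}\Big|\le\varepsilon$.

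The minima are over all matrices, with no rank constraint. The theorem covers the standard initialization, where $B_0=0$ and $A_0$ has Gaussian entries with variance of order $1/d$. It also covers a start at a loud failure, since such a point has full rank. The ratio $\beta/\alpha$ affects only $d_0$ and the choice of $\lambda_+$.

The next result gives a worst-case condition under which Assumption 1 holds.

**Corollary 1.** *Let $f$ satisfy Assumption 3 and have a minimizer $X_\star$ of rank at most $r_\star$. Suppose that, for fixed $a>0$ and $\kappa\ge1$ and all $X,Z$,*
$$a\|P^{1/2}ZQ^{1/2}\|^2\le\nabla^2f(X)[Z,Z]\le\kappa a\|P^{1/2}ZQ^{1/2}\|^2.$$
*Suppose also that*
$$r+1>\frac{(\kappa+1)^2}{4\kappa}\,r_\star.\tag{3}$$
*Then for every $\varepsilon>0$ there are $\lambda_\pm$, independent of $d$, such that for all large $d$ and every $W_0$ as in Theorem 1, $\|X_{k_{\rm end}}-X_\star\|\le\varepsilon$ with probability at least $1-\varepsilon$.*

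**Relation to prior work.** If $P$ and $Q$ are multiples of the identity, $\kappa$ is the usual condition number. This holds up to $O(1/d)$ for the instances of McRae and Zhang (2026) that make the landscape threshold sharp. For $\kappa=8$ and $r_\star=3$, excluding spurious minima requires $r\ge37$, while (3) requires $r\ge7$.

With $\delta=\frac{\kappa-1}{\kappa+1}$, condition (3) reads $\delta<\sqrt{1-r_\star/(r+1)}$. This is the expression that Cai and Zhang (2014) found for convex recovery. The run uses $O(\sigma^2d\log^3d)$ samples, and any estimator needs order $\sigma^2d$ (Candès and Plan, 2011).

#### 3.1.1 Proof outline of Theorem 1

The full proof is in Appendix A. Let $D(W)=J_W^*\mathcal HJ_W$.

*A Gaussian surrogate.* Over bounded times, SGD stays within $O(d^{-1/2})$ of a Gaussian process. Its covariance $\Sigma$ approximately solves
$$\dot\Sigma=-\bar D\big(\Sigma-\tfrac\lambda dI\big)-\big(\Sigma-\tfrac\lambda dI\big)\bar D,\qquad \bar D=\mathbb E\,D(W).$$
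Hence $\Sigma\to\frac\lambda dI$ for every $\mathcal H$, wherever the mean may be. Such isotropy is familiar for small fluctuations around a minimum (see Mandt et al., 2017). Here it holds for fluctuations of order one.

*The center.* Averaging $\nabla F$ over this cloud gives $\nabla F_\lambda$. Restarting the surrogate repeatedly shows that the center follows the gradient flow of $F_\lambda$ for the whole run.

*The landscape near the path.* Consider an almost stationary point whose value is slightly above $\min f_\lambda$. It is almost rank-deficient and has a direction of negative curvature.

*Escaping saddles.* The noise along that direction has size $d^{-1/2}$, the same as the error of the surrogate. We separate the two by a change of measure of bounded cost. We then adapt the two-point coupling of Jin et al. (2017) and the "improve or localize" argument of Jin et al. (2018). SGD leaves saddles faster than $\lambda$ changes, so it never rises to the level of the spurious minima.

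### 3.2 Extension to fine-tuning multiple matrices

Let $X=(X^{(1)},\dots,X^{(l_0)})$ with $l_0$ fixed, $d=\sum_l(m_l+n_l)$ and $m_l,n_l\ge\theta d$. The covariance $\mathcal H$ may couple the layers. Define $P^{(l)}$ and $Q^{(l)}$ from $\Phi^{(l)}$ as before, and sum the penalties over layers.

**Theorem 2.** *Theorem 1 holds in this setting. Assumption 1, the rank restrictions and the condition on $A_0$ are read layer by layer. Inner products and Frobenius norms are those of the whole tuple.*

In particular, restricted strong convexity is needed only jointly, and not separately for each layer.

## 4 An example of success and failure

We use the hard instance of McRae and Zhang (2026, Example 2). Let $m=n$, $r\ge r_\star$ and $\kappa>1+2\sqrt{r/r_\star}$. Let $E_r$ and $X_\star$ be the diagonal projections onto the first $r$ coordinates and the next $r_\star$ coordinates. Set
$$\mathcal H=I-(1-\kappa^{-1})\,N\otimes N,\qquad N=\frac{X_\star}{\sqrt{2r_\star}}-\frac{E_r}{\sqrt{2r}}.$$
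Then $X_\square=xE_r$, with $x=\frac{\kappa-1}{\kappa+1}\sqrt{r_\star/r}$, is a spurious local minimum.

**Proposition 1.** *Run (1)–(2) in model (a) from a balanced factorization of $X_\square$.*

1. *There are $c,C>0$ such that, if $\lambda_+\le c$, then $\max_{k\le k_{\rm end}}\|X_k-X_\square\|\le C\sqrt{\lambda_+}$ with probability tending to one as $d\to\infty$.*
2. *If $\lambda_+=3$ and $\lambda_-$ is small enough in terms of $\varepsilon$, then $\|X_{k_{\rm end}}-X_\star\|\le\varepsilon$ with probability tending to one.*

Part 2 holds for arbitrarily large $\kappa$, even at $r=r_\star$. Assumption 1 can therefore be far weaker than (3).

## 5 Conclusion

For wide layers with noise-dominated gradients, learning-rate decay solves the nuclear-norm regularization path. The rank of that path gives a sufficient LoRA rank, even when the landscape has spurious local minima. Theorem 1 also predicts the loss curve along the schedule.

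The result has limits. It assumes fresh Gaussian features or noise, $\sigma^2\ge\log^2d$, and a nonlinearity of bounded intrinsic dimension. The width $d_0$ is not explicit. Explicit weight decay is not covered, because it makes the stationary cloud anisotropic. Extending the theory to weight decay, and to the rank-one per-example gradients of real networks, remains open.

## A Omitted proofs

Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters and, from Section A.4 on, on $\varepsilon$. Further dependence is shown by a subscript. Terms $o(1)$ tend to zero uniformly as $d\to\infty$, and $d$ is always taken large last.

We repeatedly use the Gaussian Poincaré inequality: for $U\sim N(0,\Sigma)$ and vector-valued $\phi$,
$$\mathbb E\|\phi(U)-\mathbb E\phi(U)\|^2\le\|\Sigma\|_{\rm op}\,\mathbb E\|\nabla\phi(U)\|_{\rm HS}^2.$$

### A.1 Reduction to an interpolated process

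In model (a), let $s_k^2=\sigma^2+2F(W_k)$ and $\zeta_k=(\langle\Phi_k,X_k\rangle-y_k)/s_k$. Then $\zeta_k$ is standard Gaussian and independent of the past. Given $\zeta_k$ and the past, $G_k$ is Gaussian with mean $\zeta_k^2\nabla f$ and covariance $\zeta_k^2(s_k^2\mathcal H-\nabla f\otimes\nabla f)$. So SGD has the same law as
$$W_{k+1}=W_k-h_k\nabla F(W_k)+\sqrt{h_k}\,V_k(W_k)\,\xi_k,$$
where
$$h_k=\mu_k\zeta_k^2,\qquad V_k=\sqrt{\mu_k}\,\big((\sigma^2+2F)D-\nabla F\otimes\nabla F\big)^{1/2},$$
and the $\xi_k$ are independent standard Gaussians, independent of $(\zeta_k)$. Put $\Theta_k=\lambda_k(1+2F/\sigma^2)$. Model (b) has the same form with $h_k=\mu_k$, $V_k=\sigma\sqrt{\mu_k}\,D^{1/2}$ and $\Theta_k=\lambda_k$.

Continue the run to step $2k_{\rm end}$ and let $\tau_k=\sum_{j<k}h_j$. By Gaussian tails and Kolmogorov's inequality, with probability $1-o(1)$ we have $h_k\le1/d$ and $|\tau_k-\sum_{j<k}\mu_j|\le1$ for all $k$. We condition on such a sequence $(\zeta_k)$. The total time is then $O(\log^3d)$. Let
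$$\lambda(t)=\max\{\lambda_-,\lambda_+-t/\log^3d\},\qquad T(t)=\lambda(t)/d.$$
Then $\lambda_k=\lambda(\sum_{j<k}\mu_j)=\lambda(\tau_k)+O(\log^{-3}d)$.

Through Section A.6 we index $W$ by time. Let $\lfloor t\rfloor$ be the last $\tau_k\le t$, and write $V_t,\Theta_t$ for the corresponding $V_k,\Theta_k$. Interpolate with a Brownian motion $\omega$, whose filtration is $(\mathcal F_t)$:
$$dW_t=-\nabla F(W_{\lfloor t\rfloor})\,dt+V_t(W_{\lfloor t\rfloor})\,d\omega_t.\tag{4}$$
Let $V_t^\circ=\sqrt{2\Theta_t/d}\,D^{1/2}$. By Lemmas B.1 and B.2, the following hold on any fixed ball.

- $\|V_t-V_t^\circ\|_{\rm HS}=o(d^{-1/2})$.
- $V_t^\circ$ is bounded and Lipschitz in Hilbert–Schmidt norm, and $\|V_t^\circ\|_{\rm op}\le C/\sqrt d$.
- $\Theta_t-\lambda(t)$ and its first two derivatives in $W$ are $O(\log^{-2}d)$.

**Truncation.** In (4), we project $W_{\lfloor t\rfloor}$ onto a ball of radius $R_*$, chosen after Lemma 1. Lemma 4 shows that this projection is inactive with high probability. We also multiply $\Theta_t-\lambda(t)$ by a smooth cutoff equal to one on that ball. This function and its first two derivatives are then bounded everywhere by
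$$\varsigma=\log^{-3/2}d.$$

### A.2 The Gaussian surrogate

Let $F^\circ(W)=\frac12\langle AB^\top,\mathcal H(AB^\top)\rangle$. For $Y\in\mathbb R^{d\times r}$ and $U\sim N(0,\Sigma)$, define
$$\bar D=D(Y)+\mathbb E\,D(U),\qquad \mathcal K(\Sigma)=\mathbb E\,\nabla^2F^\circ(U),\qquad \bar T=\tfrac1d\,\mathbb E\,\Theta_t(Y+U).$$
Since $D$ is homogeneous quadratic and $\nabla F^\circ$ is homogeneous cubic,
$$\mathbb E\,D(Y+U)=\bar D,\qquad \mathbb E\,\nabla F^\circ(Y+U)=\nabla F^\circ(Y)+\mathcal K(\Sigma)Y.$$

We measure covariances by $|\Sigma|=\sqrt d\,\|\Sigma\|_{\rm HS}$. The trace norm is at most $\sqrt r\,|\Sigma|$, and $|\Sigma|\le\sqrt r\,d\|\Sigma\|_{\rm op}$. The operators $\mathbb E\,D(U)$ and $\mathcal K(\Sigma)$ are linear in $\Sigma$, and their linear extensions have operator norm at most $C|\Sigma|$. By Lemma B.1, both equal $\lambda\Lambda$ at $\Sigma=\frac\lambda dI$. Gaussian interpolation shows that $d\bar T$ is $C\varsigma$-Lipschitz in $(Y,\Sigma)$.

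The surrogate has mean and covariance given by
$$\dot Y=-\nabla F(Y)-\mathcal K(\Sigma)Y,\qquad \dot\Sigma=-\bar D(\Sigma-\bar TI)-(\Sigma-\bar TI)\bar D.\tag{5}$$
For any $\lambda$, the first equation can be written
$$\dot Y=-\nabla F_\lambda(Y)-\mathcal K\big(\Sigma-\tfrac\lambda dI\big)Y.\tag{6}$$
Let $\Psi_{t,u}$ solve $\partial_t\Psi_{t,u}=-\bar D_t\Psi_{t,u}$ with $\Psi_{u,u}=I$.

Call $(Y_s,\Sigma_s)$ *admissible* if $\|Y_s\|\le R$ and one of the following holds:

- (i) $\Sigma_s=0$, and the $A$-block of $Y_s$ has $\sigma_r\ge1/R$;
- (ii) $\frac{\lambda_-}{2d}I\preceq\Sigma_s\preceq\frac{2\lambda_+}dI$.

**Lemma 1.** *Let $E_t=d\|\Sigma_t-T(t)I\|_{\rm op}$ and $R_1^2=\beta^2/(\alpha^2\theta\lambda_-)$. For each $R$ there are $c_0,c,C>0$, independent of $R_*$, such that every solution with admissible start satisfies, for $s\le u\le t$:*

*(a) $\|Y_t\|\le C$, $\ \Sigma_t\preceq\frac{2\lambda_+}dI$, $\ \bar D_t\succeq c\,d\|\Sigma_t\|_{\rm op}I$, and $\|\Psi_{t,u}\|_{\rm op}\le Ce^{-2c_0(t-u)}$;*

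*(b) $E_t\le Ce^{-2c_0(t-s)}E_s+C\varsigma$;*

*(c) $\|Y_t\|^2\le R_1^2+Ce^{-c(t-s)}$.*

*Proof.* The vector field is locally Lipschitz and preserves the cone $\Sigma\succeq0$. Variation of constants gives
$$\Sigma_t=\Psi_{t,s}\Sigma_s\Psi_{t,s}^\top+\int_s^t2\bar T_u\,\Psi_{t,u}\bar D_u\Psi_{t,u}^\top\,du.\tag{7}$$
We have $\partial_u(\Psi_{t,u}\Psi_{t,u}^\top)=2\Psi_{t,u}\bar D_u\Psi_{t,u}^\top$. So the integral lies between $\frac{\lambda_-}{2d}$ and $\frac{2\lambda_+}d$ times $I-\Psi_{t,s}\Psi_{t,s}^\top$. This proves the upper bound on $\Sigma_t$ and shows that (ii) is preserved.

Apply Assumption 2 at $X_{\lambda_+}=0$. With $X=Y_AY_B^\top$, equation (6) gives
$$\tfrac12\tfrac d{dt}\|Y\|^2\le-2\langle\nabla f(0),X\rangle-2\alpha\|X\|^2-\lambda(t)\langle Y,\Lambda Y\rangle+CE_t\|Y\|^2.\tag{8}$$
The first two terms on the right sum to at most $\beta^2/(2\alpha)$. Hence the solution is global and is bounded on $[s,s+1]$.

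In case (ii), $\bar D_t\succeq\frac{\lambda_-}2\Lambda\succeq cI$ for all $t$.

In case (i), take $s=0$ for notation. For $t\le1$ we have $\Sigma_t=\frac{2t}d\big(\lambda(0)D(Y_0)+O(t+\varsigma)\big)$ in operator norm. For a unit vector $v$,
$$\langle v,\bar D_tv\rangle=\langle v,D(Y_t)v\rangle+\operatorname{tr}(\Sigma_tD(v)),$$
and both terms are nonnegative. The first is at least $\alpha(\|v_B\|/R-R\|v_A\|-Ct)_+^2$. By Lemma B.1(c), the second is at least
$$\tfrac{2t}d\lambda_-\alpha^2\big(n\|v_A\|^2/R^2-2R^2\big)-Ct(t+\varsigma).$$
Use the first bound when $\|v_A\|$ is small and the second otherwise. This gives $\bar D_t\succeq ctI$ on an interval $[0,t_1]$ of constant length, on which $d\|\Sigma_t\|_{\rm op}\le Ct$. Therefore $\|\Psi_{t,0}\|_{\rm op}\le1-c$ for $t\ge t_1$. By (7), $\Sigma_t\succeq(c/d)I$ for $t\ge t_1$, and so $\bar D_t\succeq cI$.

This proves the bounds on $\bar D$ and $\Psi$. For (b), rewrite (7) as
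$$\Sigma_t-T(t)I=\Psi_{t,s}(\Sigma_s-T(s)I)\Psi_{t,s}^\top+\int_s^t\Psi_{t,u}\big[2(\bar T_u-T(u))\bar D_u-\dot T(u)I\big]\Psi_{t,u}^\top\,du.$$
The integral has norm at most $(\varsigma+C\log^{-3}d)/d$.

Finally, after a constant time the coefficient $CE_t$ in (8) is below $\lambda_-\alpha\theta/2$. This gives (c) and the bound on $Y_t$. ∎

Fix $R\ge\max\{R_0,\ R_1+\sqrt{r\lambda_+}+3,\ \sqrt{2/(\theta\lambda_-)}\}$, and let
$$\mathcal A=\{W:\|W\|\le R,\ \sigma_r(A)\ge1/R\}.$$
Let $R_*$ exceed the bound on $\|Y_t\|$ in Lemma 1 by $\sqrt{2r\lambda_+}+3$. The constant $c_0$ is fixed from now on.

**Lemma 2.** *Let $\mathcal G\subset\mathcal F_s$, and let $(Y_s,\Sigma_s)$ be admissible and $\mathcal G$-measurable. Let $U_s$ be $\mathcal F_s$-measurable with law $N(0,\Sigma_s)$ given $\mathcal G$. Define*
$$dU_t=-\bar D_tU_t\,dt+\sqrt{2\bar T_t}\,\bar D_t^{1/2}\,d\omega_t.$$
*Conditionally on $\mathcal G$, we have $U_t\sim N(0,\Sigma_t)$ and*
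$$\|W_t-Y_t-U_t\|_{L^2}\le Ce^{C(t-s)}\big(d^{-1/2}+\|W_s-Y_s-U_s\|_{L^2}\big).\tag{9}$$

*Proof.* The law of $U_t$ follows from (7). Put $Z=Y_t+U_t$. We compare the coefficients of the surrogate with those of (4) evaluated at $Z$.

For the standard basis $(e_i)$, we have $\partial_iD(Z)=J_{e_i}^*\mathcal HJ_Z+J_Z^*\mathcal HJ_{e_i}$. Lemma B.1 gives
$$\sum_i\|\partial_iD(Z)\|_{\rm HS}^2\le8r\|\mathcal HJ_Z\|_{\rm HS}^2\le8r\beta^2d\|Z\|^2.$$
By the Poincaré inequality,
$$\mathbb E\|D(Z)-\bar D\|_{\rm HS}^2\le Cd\|\Sigma\|_{\rm op}\le C.\tag{10}$$

*Quartic part of the drift.* The function $\nabla F^\circ(Z)-\nabla F^\circ(Y)-\mathcal K(\Sigma)Y-\bar DU$ of $U$ has mean zero. Its Jacobian is $D(Z)-\bar D$ plus multiplication by $\operatorname{dil}(\mathcal H(Z_AZ_B^\top))$. By (10), Lemma B.1(d) and the Poincaré inequality, its $L^2$ norm is $O(d^{-1/2})$.

*Nonlinear part of the drift.* Write $X_Z=Z_AZ_B^\top$ and $X_Y=Y_AY_B^\top$. The discrepancy is
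$$\operatorname{dil}(\nabla g(X_Y))U+\operatorname{dil}\big(\nabla g(X_Z)-\nabla g(X_Y)\big)Z.$$
The first term is $O(d^{-1/2})$ in $L^2$ by Lemma B.1(d). The second has norm at most $\beta\|\Pi(X_Z-X_Y)\|\,\|Z\|$.

The polynomial $\Pi(X_Z-X_Y)$ has mean of norm at most $\sqrt r\,\|\Sigma\|_{\rm HS}=O(d^{-1/2})$. Its variance is $O(1/d)$, because $\|\Pi J_Z\|_{\rm HS}^2\le q\|Z\|^2$. By Gaussian hypercontractivity its $L^4$ norm is $O(d^{-1/2})$. So the second term is also $O(d^{-1/2})$ in $L^2$.

*Diffusion.* Lemma B.2(c), (10) and Lemma 1(a) give $\mathbb E\|D(Z)^{1/2}-\bar D^{1/2}\|_{\rm HS}^2\le C$. Also $\operatorname{Var}\Theta_t(Z)\le C/d$ and $\operatorname{tr}\bar D\le Cd$. Hence
$$\mathbb E\big\|V_t^\circ(Z)-\sqrt{2\bar T}\,\bar D^{1/2}\big\|_{\rm HS}^2\le C/d.$$

Truncation changes these estimates by $O(e^{-cd})$, since $\mathbb P(\|Z\|>R_*)\le e^{-cd}$. The truncated $\nabla F$ and $V^\circ$ are bounded and Lipschitz. Freezing them over steps of length at most $1/d$, and replacing $V^\circ$ by $V$, each add $O(d^{-1/2})$ in $L^2$. Itô's formula and Grönwall's inequality give (9). ∎

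When $W_u\in\mathcal A$, we write $(Y_t^u,\Sigma_t^u,U_t^u)$ for the surrogate started at time $u$ from $(W_u,0)$.

**Lemma 3.** *In the setting of Lemma 2, let $s\le u\le t$. The variable*
$$\mathbf 1_{\{W_u\in\mathcal A\}}\Big(\big\|Y_t^u-Y_t-\Psi_{t,u}U_u\big\|+\big|\Sigma_t^u-(\Sigma_t-\Psi_{t,u}\Sigma_u\Psi_{t,u}^\top)\big|\Big)$$
*has $L^2$ norm at most a constant times the right side of (9).*

*Proof.* Given $\mathcal F_u$, the vector $Y_t+U_t$ is Gaussian with mean $Y_t+\Psi_{t,u}U_u$ and covariance $\Sigma_t-\Psi_{t,u}\Sigma_u\Psi_{t,u}^\top$. The vector $Y_t^u+U_t^u$ is $N(Y_t^u,\Sigma_t^u)$. Both are close to $W_t$ by Lemma 2. Apply Lemma B.3 conditionally on $\mathcal F_u$. ∎

### A.3 The center follows the regularized gradient flow

Let $\ell=c_1\log d$, where $c_1$ is so small that $Ce^{2C\ell}\le d^{1/4}$ in (9). Define the *center* by
$$\bar W_t=Y_t^{j\ell}\qquad\text{for }t\in[(j+1)\ell,(j+2)\ell),\quad j\ge0.$$

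**Lemma 4.** *Let $\mathcal T$ be a deterministic set of at most $\log^4d$ times in the run, all at least $\ell$, which includes the positive multiples of $\ell$. With probability $1-o(1)$:*

*(a) The truncation is never active, $W_t\in\mathcal A$ for $t\in\mathcal T$, and $\|\bar W_t\|\le R-2$ for all $t\ge\ell$.*

*(b) For $t\in\mathcal T$, $W_t=\bar W_t+\sqrt{T(t)}\,\xi_t+o(1)$, where $\xi_t$ is standard Gaussian and independent of $\bar W_t$.*

*(c) For $s<t$ in $\mathcal T$ with $t-s\le\ell$, $\ \|Y_t^s-\bar W_t\|\le Ce^{-2c_0(t-s)}+d^{-c}$.*

*(d) The jumps of $\bar W$ are at most $d^{-c}$. Between jumps, $\|\dot{\bar W}_t+\nabla F_{\lambda(t)}(\bar W_t)\|\le C\varsigma$.*

*(e) $\|\bar W_\ell\|=o(1)$.*

*Proof.* We apply Lemmas 2 and 3 polylogarithmically many times, over intervals of length at most $2\ell$. Each error exceeds $d^{-1/8}$ with probability $O(d^{-1/4})$. The Gaussian concentration statements below also fail with polynomially small probability, so a union bound applies.

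Suppose $W_{j\ell}\in\mathcal A$, which is true for $j=0$. For $t\in[(j+1)\ell,(j+2)\ell)$, Lemma 1 gives $E_t\le C\varsigma$ and $\|\bar W_t\|\le R_1+o(1)$. With (6), this proves the derivative bound in (d).

Set $\xi_t=(\Sigma_t^{j\ell})^{-1/2}U_t^{j\ell}$, which is independent of $\mathcal F_{j\ell}$. (If $W_{j\ell}\notin\mathcal A$, take $\bar W_t=0$ and a fresh $\xi_t$.) Lemma 2 gives (b). Hence $\|W_t\|\le R$ and
$$A_t^\top A_t=\bar A_t^\top\bar A_t+\tfrac{\lambda(t)m}dI+o(1)\succeq R^{-2}I.$$
So $W_t\in\mathcal A$, and the induction on $j$ continues.

Lemma 3, with $\|U_s^{j\ell}\|\le C$, gives (c). Applied at times $j\ell$, $(j+1)\ell$ and $(j+2)\ell$, it bounds the jumps.

For the truncation, take a grid of small constant mesh. At grid times $\|W_t\|\le R_*-2$ by Lemma 2. Until $W$ leaves the ball, $\|W_t\|^2$ has bounded drift and quadratic variation $O(1/d)$ per unit time. By Doob's inequality, it leaves during a given cell with probability $O(1/d)$.

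For (e), use $-2\langle\nabla f(0),X\rangle\le\|\tilde\nabla f(0)\|_2\langle Y,\Lambda Y\rangle$ in (8). On $[0,\ell]$ this gives
$$\tfrac d{dt}\|Y_t^0\|^2\le\big(-\eta\alpha\theta+Ce^{-2c_0t}+C\varsigma\big)\|Y_t^0\|^2.\qquad∎$$

### A.4 The landscape near the path

Let $e_\lambda(W)=F_\lambda(W)-\min f_\lambda$. On bounded sets it is Lipschitz in both $W$ and $\lambda$. With $X=AB^\top$, put
$$\hat W=\Lambda^{1/2}W,\qquad M=\operatorname{dil}(\tilde\nabla f(X))+\lambda I,\qquad M_\lambda=\operatorname{dil}(\tilde\nabla f(X_\lambda))+\lambda I.$$
Then $\nabla F_\lambda(W)=\Lambda^{1/2}M\hat W$. By Assumption 1, $M_\lambda\succeq0$, and $M_\lambda$ has at most $r$ eigenvalues below $\eta$. Optimality of $X_\lambda$ gives
$$e_\lambda(W)=\big[f(X)-f(X_\lambda)-\langle\nabla f(X_\lambda),X-X_\lambda\rangle\big]+\tfrac12\langle\hat W,M_\lambda\hat W\rangle.\tag{11}$$
The segment from $X_\lambda$ to $X$ has rank at most $2r$. So the bracket lies between $\frac\alpha2\|X-X_\lambda\|^2$ and $\beta\|X-X_\lambda\|^2$. In particular,
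$$\|X-X_\lambda\|^2\le2e_\lambda(W)/\alpha.\tag{12}$$

**Lemma 5.** *There is $e_0>0$ such that, for every $\varepsilon\le e_0/4$, there are $c,C>0$ with the following property. Suppose $\|W\|\le R$, $\ \varepsilon/2\le e_\lambda(W)\le e_0$ and $\|\nabla F_\lambda(W)\|\le\nu\le c$. Let $H=\nabla^2F_\lambda(W)$. Then:*

*(a) $H\succeq-(c_0/100)I$.*

*(b) For some $\vartheta\ge0$, $H$ has no eigenvalue in $(-\vartheta-c,-\vartheta)$.*

*(c) Let $\Pi_-$ project onto the eigenvectors of $H$ below this gap. There is $z$ with*
$$\|z\|\le C,\qquad\|\Pi_-z\|\ge c,\qquad\|A^\top z_A\|+\|B^\top z_B\|\le C\nu.$$

*Proof.* We have $Hv=J_W^*\nabla^2f(X)J_Wv+\Lambda^{1/2}M\Lambda^{1/2}v$. By Assumption 2, $\nabla^2f(X_\lambda)$ is nonnegative on matrices of rank at most $2r$, which include $J_Wv$. With (12), this gives $H\succeq-C\sqrt{e_0}\,I$ and $\|M-M_\lambda\|_2\le C\sqrt{e_0}$. Choose $e_0$ so that (a) holds and $M$ has at most $r$ eigenvalues below $\eta/2$.

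*A negative eigenvalue of $M$.* Let $\hat W_\lambda$ be a balanced factorization of $P^{1/2}X_\lambda Q^{1/2}$, so that $M_\lambda\hat W_\lambda=0$. By Assumption 2 and (11),
$$\tfrac12\langle\hat W,M\hat W\rangle-\tfrac12\langle\hat W_\lambda,M\hat W_\lambda\rangle=\langle\nabla f(X)-\nabla f(X_\lambda),X-X_\lambda\rangle+\tfrac12\langle\hat W,M_\lambda\hat W\rangle\ge\tfrac\alpha\beta\,e_\lambda(W).$$
The first term on the left is $O(\nu)$, and $\hat W_\lambda$ is bounded. So the least eigenvalue of $M$ is $-\gamma$ with $\gamma\ge c$.

Let $u=(u_A,u_B)$ be a corresponding unit eigenvector. Then $(u_A,-u_B)$ is an eigenvector with eigenvalue $2\lambda+\gamma$. Since $M\hat W=O(\nu)$, both $u_A^\top\hat W_A$ and $u_B^\top\hat W_B$ are $O(\nu)$.

*Rank deficiency.* Order the eigenvectors of $M$ by increasing eigenvalue, starting with $u$. Let $\Pi'$ project onto the second through $r$-th. All other eigenvalues have modulus at least $c$, so $(I-\Pi')\hat W=O(\nu)$. Since $\Pi'$ has rank $r-1$, some unit $w\in\mathbb R^r$ has $\Pi'\hat Ww=0$. Thus $Ww=O(\nu)$.

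*The direction.* Put $v=\Lambda^{-1/2}uw^\top$ and $z=\Lambda^{1/2}uw^\top$. Then $A^\top z_A$, $B^\top z_B$ and $J_Wv$ are $O(\nu)$. Hence $Hv=-\gamma z+O(\nu)$. Since $\langle v,z\rangle=1$, we get $\langle v,Hv\rangle\le-\gamma/2$.

Let $\gamma'=\gamma/(4\|v\|^2)$, and let $\Pi''$ project onto the eigenvectors of $H$ with eigenvalue at most $-\gamma'$. Then
$$-\gamma/2\ge\langle v,Hv\rangle\ge-\gamma/4-\|v\|\,\|\Pi''Hv\|.$$
So $\|\Pi''z\|\ge c$.

*The gap.* The operator $H$ differs from $D(W)+\lambda\Lambda\succeq0$ by $J_W^*\nabla^2g\,J_W$ plus multiplication by $\operatorname{dil}(\nabla f)$. This difference has Hilbert–Schmidt norm at most $C$. So $H$ has at most $C$ eigenvalues below $-\gamma'/2$, and $[-\gamma',-\gamma'/2]$ contains a gap of length $c$. For this gap, $\Pi_-\succeq\Pi''$. ∎

### A.5 Escaping saddle points

Given a time $s_0$ and lengths $L'\ge L$, put $s_1=s_0+L'$, $\ s_{j+1}=s_j+L$ for $j\ge1$, and $j_*=\lceil\log_2d\rceil$. When $W_{s_j}\in\mathcal A$, write
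$$Y_{[j]}=Y^{s_j}_{s_{j+1}},\qquad\Sigma_{[j]}=\Sigma^{s_j}_{s_{j+1}},\qquad U^{s_j}_{s_{j+1}}=\Sigma_{[j]}^{1/2}\xi_j.$$
Let $\varrho=e^{-c_0L}$, $\lambda=\lambda(s_1)$ and $T=\lambda/d$. Define the events
$$\mathcal S=\Big\{W_{s_0}\in\mathcal A,\ \ \|Y_{[0]}\|\le R-1,\ \ \tfrac\varepsilon2\le e_\lambda(Y_{[0]})\le e_0,\ \ \|\nabla F_\lambda(Y_{[0]})\|\le e^{-c_0L'}\Big\},$$
$$\mathcal Q=\big\{W_{s_j}\in\mathcal A\text{ and }\|Y_{[j]}-Y_{[0]}\|\le\varrho\text{ for }1\le j\le j_*\big\}.$$
The event $\mathcal S\in\mathcal F_{s_0}$ says that the process is near a saddle. The event $\mathcal Q$ says that it stays there.

**Lemma 6.** *If $L$ is large enough, and $L'$ is large enough in terms of $L$, there is $p>0$ such that $\mathbb P(\mathcal Q\mid\mathcal F_{s_0})\le1-p$ on $\mathcal S$ for all large $d$.*

*Proof.* Condition on $\mathcal F_{s_0}$ and assume $\mathcal S$. Take $H,\vartheta,\Pi_-,z$ from Lemma 5 at $Y_{[0]}$. Let $\delta=K/\sqrt d$. The constants are chosen in the order $L$, $L'$, a small $h$, and a large $K$.

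**Step 1: a push of bounded cost.** Define $W'$ by the same equation as $W$, but with $d\omega$ replaced by $d\omega+\phi_t\,dt$ on $[s_1-h,s_1]$, where
$$\phi_t=\frac{\delta}{h\sqrt{2T}}\,D^{1/2}(D+hI)^{-1}z$$
and $D$ is evaluated at the truncated $W'_{\lfloor t\rfloor}$. Let $\mathcal Q'$ be the event $\mathcal Q$ for $W'$, with the same center $Y_{[0]}$. Since $\int\|\phi_t\|^2dt\le CK^2/h^2$, Girsanov's theorem and Cauchy–Schwarz give
$$\mathbb P(\mathcal Q'^c)^2\le e^{CK^2/h^2}\,\mathbb P(\mathcal Q^c).\tag{13}$$

The added drift is $\frac\delta h\big(D(D+hI)^{-1}z+o(1)\big)$. Grönwall's inequality gives $\|W'_t-W_t\|_{L^2}\le C\delta$ for $t\le s_1$. Now apply Lemmas 1, 2 and 5. For each $t\in[s_1-h,s_1]$, with probability $1-o(1)$, the point $(A,B)=W'_{\lfloor t\rfloor}$ is not truncated and satisfies
$$\sigma_r(A),\sigma_r(B)\ge c,\qquad\|A^\top z_A\|+\|B^\top z_B\|\le C(h+e^{-c_0L'}).$$

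At such a point, let $G=z_A(B^\top B)^{-1}B^\top+A(A^\top A)^{-1}z_B^\top$. Then $\|G\|\le C$ and $\|J^*G-z\|\le C(h+e^{-c_0L'})$. Since $J^*J\preceq D/\alpha$, we can write $J^*G=D^{1/2}y$ with $\|y\|\le C$. Therefore
$$\|z-D(D+hI)^{-1}z\|=\|h(D+hI)^{-1}z\|\le C(\sqrt h+e^{-c_0L'}).$$

Over this interval, the remaining drift and diffusion terms contribute $O(\delta\sqrt h)$ to $W'-W$ in $L^2$. Combining this with Lemma 2,
$$\big\|W'_{s_1}-(Y_{[0]}+\delta z)-\Sigma_{[0]}^{1/2}\xi_0\big\|_{L^2}\le\eta_0\delta,\qquad\eta_0=C(\sqrt h+e^{-c_0L'})+C_{L'}/K.\tag{14}$$
We can make $\eta_0$ as small as we wish in terms of $L$.

**Step 2: coupling the two clouds.** Set $(Y'_{[0]},\Sigma'_{[0]},\xi'_0)=(Y_{[0]}+\delta z,\Sigma_{[0]},\xi_0)$. For $j\ge1$, define the primed quantities from $W'$.

Given the past, $\xi_j$ and $\xi_j'$ are both standard Gaussian. After time $s_1$ we couple the processes so that $\xi_j'=\xi_j$. On each window, draw this common vector first, and then draw each Brownian path from its conditional law. If either process is outside $\mathcal A$ at the start of the window, couple them arbitrarily. Both marginal laws are preserved.

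Continue (5) from $(Y_{[j]},\Sigma_{[j]})$ over $[s_{j+1},s_{j+2}]$. Call the endpoint $(Y_j^+,\Sigma_j^+)$ and the propagator $\Psi_j$. Put
$$\hat\Sigma_0=\Sigma_{[0]},\qquad\hat\Sigma_{j+1}=\Sigma_j^+-\Psi_j\Sigma_{[j]}\Psi_j^\top.$$
Let $n_j$ be the sum, over both processes, of
$$\big\|Y_{[j+1]}-Y_j^+-\Psi_j\hat\Sigma_j^{1/2}\xi_j\big\|+\big|\Sigma_{[j]}-\hat\Sigma_j\big|.$$
Set $n_j=0$ if either process is outside $\mathcal A$ at one of $s_1,\dots,s_{j+1}$. Lemma 3 and (14) give
$$\|n_j\|_{L^2}\le C_L\eta_0\delta.\tag{15}$$
Here replacing $\Sigma_{[j]}^{1/2}\xi_j$ by $\hat\Sigma_j^{1/2}\xi_j$ costs at most $C|\Sigma_{[j]}-\hat\Sigma_j|$ in conditional $L^2$ norm. This follows from Lemma B.2(c), since $\xi_j$ is independent of the past.

**Step 3: linearization over one window.** Work on $\mathcal Q\cap\mathcal Q'$ and fix $j<j_*$. Consider the two continued solutions of (5), with time shifted to $[0,L]$. Both start with $\|Y-Y_{[0]}\|\le\varrho$ and $d\|\Sigma-TI\|_{\rm op}\le\varrho$. Since $\lambda(t)-\lambda=o(1)$, Lemma 1(b) gives $d\|\Sigma_t-TI\|_{\rm op}\le C\varrho$ throughout.

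Put $\gamma_0=c_0/100$, so that $e^{\gamma_0L}=\varrho^{-0.01}$. By (6) and Lemma 5(a),
$$\tfrac d{dt}\|Y_t-Y_{[0]}\|\le\gamma_0\|Y_t-Y_{[0]}\|+C\|Y_t-Y_{[0]}\|^2+C\varrho.$$
So both means stay within $C\varrho^{0.98}$ of $Y_{[0]}$.

Let $\Delta(t)=Y'_t-Y_t$, $\ \Gamma(t)=|\Sigma'_t-\Sigma_t|$ and $a_j=\|\Delta(0)\|+\Gamma(0)$. Subtracting the equations gives
$$\|\dot\Delta+H\Delta\|\le C\varrho^{0.98}\|\Delta\|+C\Gamma,\qquad\dot\Gamma\le C\varrho(\|\Delta\|+\Gamma).$$
For the second inequality, the terms $-\bar D'(\Sigma'-\Sigma)-(\Sigma'-\Sigma)\bar D'$ are dissipative. The remaining terms contain either $(\bar D'-\bar D)(\Sigma-\bar TI)$, its transpose, or $(\bar T'-\bar T)\bar D'$.

For a suitable constant $C'$, the quantity $\|\Delta\|+C'\Gamma$ therefore grows at rate at most $2\gamma_0$. Hence $\|\Delta\|+\Gamma\le C\varrho^{-0.02}a_j$ and $\Gamma\le\Gamma(0)+CL\varrho^{0.98}a_j$. Duhamel's formula gives, for large $L$,
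$$\|\Delta(L)-e^{-LH}\Delta(0)\|\le\varrho^{0.9}a_j+\varrho^{-0.05}\Gamma(0),\qquad\|\Psi'_j-\Psi_j\|_{\rm op}\le CL\varrho^{1.98}a_j.$$

By (7),
$$\hat\Sigma_{j+1}=T(I-\Psi_j\Psi_j^\top)+\int_0^L2(\bar T_u-T)\Psi_{L,u}\bar D_u\Psi_{L,u}^\top\,du.$$
Both $d(\bar T-T)$ and its Lipschitz constant are $o(1)$. So $d\|\hat\Sigma'_{j+1}-\hat\Sigma_{j+1}\|_{\rm op}\le\varrho a_j$, and $\hat\Sigma_{j+1}\succeq(c/d)I$.

Now define
$$\Delta_j=Y'_{[j]}-Y_{[j]},\qquad b_j=\varrho^{-1/2}\,d\,\|\hat\Sigma'_j-\hat\Sigma_j\|_{\rm op}.$$
Then $\Gamma(0)\le C\varrho^{1/2}b_j+n_j$. If $\|\xi_j\|\le2\sqrt{dr}$, Lemma B.2(c) gives
$$\big\|(\Psi'_j\hat\Sigma_j'^{1/2}-\Psi_j\hat\Sigma_j^{1/2})\xi_j\big\|\le C\varrho a_j+C\varrho^{1/2}b_j.$$
Collecting these estimates, for large $L$,
$$\|\Delta_{j+1}-e^{-LH}\Delta_j\|+b_{j+1}\le\varrho^{0.4}(\|\Delta_j\|+b_j)+C_Ln_j.\tag{16}$$

**Step 4: an expanding cone.** Let $x_j=\|\Pi_-\Delta_j\|$ and $y_j=\|(I-\Pi_-)\Delta_j\|+b_j$. By Lemma 5, $x_0\ge c\delta$ and $y_0\le C_1x_0$, where $C_1\ge1$ does not depend on $L$. Take $L$ so large that $\varrho^{0.4}(1+C_1)\le1$ and $e^{cL}\ge8$, with $c$ the length of the spectral gap.

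Let $\mathcal E$ be the event that $C_Ln_j\le2^jx_0$ and $\|\xi_j\|\le2\sqrt{dr}$ for all $j<j_*$. By (15) and Chebyshev's inequality, $\mathbb P(\mathcal E)\ge1/2$ once $\eta_0$ is small.

On $\mathcal E\cap\mathcal Q\cap\mathcal Q'$, we show by induction that $x_j\ge2^jx_0$ and $y_j\le C_1x_j$. If these hold at $j$, the right side of (16) is at most $2x_j$. Thus
$$x_{j+1}\ge(8e^{\vartheta L}-2)x_j\ge6e^{\vartheta L}x_j,\qquad y_{j+1}\le e^{\vartheta L}y_j+2x_j\le C_1x_{j+1}.$$
It follows that $x_{j_*}\ge cK\sqrt d$, which contradicts $\|\Delta_{j_*}\|\le2\varrho$.

So $\mathbb P(\mathcal Q\cap\mathcal Q')\le1/2$, and one of $\mathcal Q^c$ and $\mathcal Q'^c$ has probability at least $1/4$. By (13), $\mathbb P(\mathcal Q^c)\ge p:=e^{-CK^2/h^2}/16$. ∎

### A.6 Proof of Theorem 1

Fix $\varepsilon\le e_0/4$, and take $L,L',p$ from Lemma 6. Divide the time after $\ell$ into consecutive blocks of length $L'+j_*L=O(\log d)$. Each block has its own times $s_j$ and events $\mathcal S,\mathcal Q$. Apply Lemma 4 with all these times and $\tau_k$ included in $\mathcal T$.

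Let $e(t)=e_{\lambda(t)}(\bar W_t)$. By Lemma 4(e), $e(\ell)=o(1)$. By Lemma 4(d) and $\varsigma^2=\log^{-3}d$, for $s<t$,
$$e(t)-e(s)\le-\tfrac12\int_s^t\|\nabla F_{\lambda(u)}(\bar W_u)\|^2du+C(t-s+1)\log^{-3}d.\tag{17}$$

Call a block *idle* if $e\in[\varepsilon,3\varepsilon]$ throughout it and the integral in (17) over the block is at most $\log^{-3/2}d$. On an idle block, Cauchy–Schwarz and Lemma 4(d) show that $\bar W$ moves by $O(\log^{-1/4}d)$. The gradient is therefore $o(1)$ throughout the block. By Lemma 4(c),
$$\|Y_{[0]}-\bar W_{s_1}\|\le Ce^{-2c_0L'}+o(1),\qquad\|Y_{[j]}-Y_{[0]}\|\le Ce^{-2c_0L}+o(1).$$
So for large $L$ and $L'$, every idle block satisfies $\mathcal S\cap\mathcal Q$.

Let $n_*=\lceil\log^{1/4}d\rceil$. By Lemma 6, the probability that some $n_*$ consecutive blocks all satisfy $\mathcal S\cap\mathcal Q$ is at most $C\log^2d\cdot(1-p)^{n_*}=o(1)$. Exclude this event. Then, over any $n_*$ consecutive blocks on which $e\in[\varepsilon,3\varepsilon]$, (17) bounds the change in $e$ by
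$$-\tfrac12\log^{-3/2}d+C\log^{-7/4}d<0.$$

Suppose $e$ reaches $2\varepsilon$. Consider the interval from its last previous visit to $[0,\varepsilon]$ until it first reaches $2\varepsilon$. This interval consists of groups of $n_*$ blocks, over which $e$ decreases, and remaining pieces of total length $O(\log^{5/4}d)$. By (17), the total increase is $o(1)$, a contradiction. Hence $e(t)<2\varepsilon$ throughout the run, with probability $1-o(1)$.

Since $\varepsilon$ is arbitrary and $\lambda(\tau_k)=\lambda_k+o(1)$, part 2 follows from (12). Part 1 is Lemma 4(b).

For part 3, let $Z=\bar W+\sqrt{\lambda_k/d}\,\xi$. A direct expansion gives
$$\mathbb E[F^\circ(Z)\mid\bar W]=F^\circ(\bar W)+\frac{\lambda_k}2\langle\bar W,\Lambda\bar W\rangle+\frac{r\lambda_k^2\operatorname{tr}\mathcal H}{2d^2}.$$
The conditional variance is $O(1/d)$ by the Poincaré inequality. As in Lemma 2, $g(Z_AZ_B^\top)-g(\bar A\bar B^\top)\to0$ in probability. Parts 1 and 2 now give part 3. ∎

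### A.7 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Strong convexity gives Assumption 2, after decreasing $\alpha$, and the existence of $X_\lambda$. Write $\hat X=P^{1/2}XQ^{1/2}$, $\ E=\hat X_\lambda-\hat X_\star$ and $G=\tilde\nabla f(X_\lambda)$. Optimality of $X_\lambda$, together with the rank-$r_\star$ subgradient of the nuclear norm at $\hat X_\star$, gives
$$\langle G,E\rangle\le\lambda\big(\|\hat X_\star\|_*-\|\hat X_\lambda\|_*\big)\le\lambda\sqrt{r_\star}\,\|E\|.$$
Also $G=SE$ for an averaged Hessian $S$ with spectrum in $[a,\kappa a]$. From $(S-aI)(\kappa aI-S)\succeq0$,
$$(\kappa+1)a\langle G,E\rangle\ge\|G\|^2+\kappa a^2\|E\|^2\ge2a\sqrt\kappa\,\|G\|\,\|E\|.$$
Therefore
$$(r+1)\,\sigma_{r+1}(G)^2\le\|G\|^2\le\frac{(\kappa+1)^2}{4\kappa}\,r_\star\lambda^2.$$
By (3), Assumption 1 holds with $\eta$ proportional to $\lambda_-$.

Take $\lambda_+=\beta/(\alpha\theta)+1$. Part 3 of Theorem 1 gives, with probability $1-o(1)$,
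$$f(X_{k_{\rm end}})-f(X_\star)\le\lambda_-\|\hat X_\star\|_*+r\beta\lambda_-^2+o(1).$$
Choose $\lambda_-$ small and use strong convexity. ∎

*Proof of Theorem 2.* The parameter space still has dimension $dr$. The maps $J_W$, $\Lambda$ and $M$ are block diagonal over layers. Lemma B.1 holds with (c) summed over layers, since $\operatorname{tr}D(W)$ involves only the diagonal blocks of $\mathcal H$. So Sections A.1–A.3 apply unchanged.

In Lemma 5, choose the eigenvector $u$ within a single layer, and construct $\Pi'$ and $w$ in that layer. The direction $z$ and the matrix $G$ of Lemma 6 are then supported there. Nothing else changes. ∎

### A.8 Proof of Proposition 1

*Part 2.* Here $P=Q=\frac12I+O(1/d)$ is diagonal and constant on each of the two coordinate blocks. A calculation gives
$$\nabla f(tX_\star)=-(1-t)\tfrac{\kappa+1}{2\kappa}(X_\star+xE_r).$$
Since $x<1$, the optimality condition for $X_\lambda$ is met by $tX_\star$ for some $t\in[0,1]$. Moreover $\sigma_{r_\star+1}(\tilde\nabla f(X_\lambda))\le(x+o(1))\lambda$ and $\|\tilde\nabla f(0)\|_2\le2$. So Theorem 1 applies, and we conclude as in Corollary 1.

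*Part 1.* We have $\nabla f(X_\square)=-\gamma X_\star$ with $\gamma=2/(\kappa+1)<x$. Parametrize the rank-$r$ matrices near $X_\square$ by the blocks $Z=(Z_{11},Z_{12},Z_{21})$ of $X-X_\square$, so that $X_{22}=Z_{21}(xI+Z_{11})^{-1}Z_{12}$.

In these coordinates, the Hessian of $\varphi=f-f(X_\square)$ at $Z=0$ is at least $\min\{1/\kappa,1-\gamma/x\}I$, and the third derivative is bounded. So $\varphi$ is strongly convex for $\|X-X_\square\|\le2\rho$, for some constant $\rho>0$.

Let $S_k=A_k^\top A_k-B_k^\top B_k$. Stop when $\|X_k-X_\square\|>\rho$ or $\|S_k\|>1$. Before stopping, the singular values of $A_k$ and $B_k$ lie in $[c,C]$. Hence $\|\nabla F(W_k)\|^2\ge c\varphi_k$, where $\varphi_k=\varphi(X_k)$.

The stochastic gradient has norm $O(\sigma\sqrt d)$ in every fixed $L^p$, and its component in a fixed direction is $O(\sigma)$. Expanding the quartic $F$ gives
$$\varphi_{k+1}\le(1-c\mu_k)\varphi_k+C\mu_k\lambda_+ +m_k.$$
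In the update of $S_k$ the first-order terms cancel, leaving $\mu_k^2(B_k^\top G_k^\top G_kB_k-A_k^\top G_kG_k^\top A_k)$. Taking conditional expectations,
$$S_{k+1}=\big(1-n\mu_k^2(\sigma^2+2F(W_k))\big)S_k+O(\mu_k/d)+m'_k.$$

Here $m_k$ and $m'_k$ are martingale differences with variance $O(\mu_k/d)$. Since $\sum_k\mu_k=O(\log^3d)$, Doob's inequality makes their stopped partial sums uniformly $o(1)$ in probability. Summation by parts gives $\varphi_k\le C\lambda_++o(1)$ and $S_k=o(1)$, up to and including the stopping time.

Individual steps are uniformly $o(1)$ in probability, because their fourth moments sum to $o(1)$. So $X_k$ is still within $2\rho$ of $X_\square$ at the stopping time, and $\|X_k-X_\square\|^2\le C\lambda_++o(1)$. For small $\lambda_+$, the process therefore does not stop, with probability $1-o(1)$. ∎

## B Matrix lemmas

**Lemma B.1.** *Let $(e_i)$ be the standard basis of $\mathbb R^{d\times r}$.*

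*(a) $J_Wv=J_vW$, $\ \|J_W\|_{\rm op}\le\|W\|$, $\ \|J_W\|_{\rm HS}^2\le d\|W\|^2$, $\ \operatorname{tr}D(W)=d\langle W,\Lambda W\rangle$, and $\alpha\theta I\preceq\Lambda\preceq\beta I$.*

*(b) $\sum_iJ_{e_i}J_{e_i}^*=2rI$.*

*(c) $\|J_vJ_W^*\|_{\rm HS}^2=n\|v_AA^\top\|^2+m\|Bv_B^\top\|^2+2\langle v_A,A\rangle\langle v_B,B\rangle$, and $\operatorname{tr}(D(W)D(v))\ge\alpha^2\|J_vJ_W^*\|_{\rm HS}^2$.*

*(d) $\nabla^2F(W)v=J_W^*\nabla^2f\,J_Wv+\operatorname{dil}(\nabla f)v$. The map $v\mapsto\operatorname{dil}(G)v$ has Hilbert–Schmidt norm $\sqrt{2r}\,\|G\|$.*

*Proof.* For the trace, $\operatorname{tr}D(W)=\mathbb E\|J_W^*\Phi\|^2=\mathbb E\|\Phi B\|^2+\mathbb E\|\Phi^\top A\|^2$. Parts (b) and (c) follow from $J_vJ_W^*G=v_AA^\top G+GBv_B^\top$ and $D(W)\succeq\alpha J_W^*J_W$. The rest follows from the definitions and the chain rule. ∎

**Lemma B.2.** *Let $J,J'$ be linear maps, and let $S,S'\succeq0$.*

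*(a) $\|(J^*J)^{1/2}-(J'^*J')^{1/2}\|_{\rm HS}\le\sqrt2\,\|J-J'\|_{\rm HS}$.*

*(b) $\|S^{1/2}-S'^{1/2}\|_{\rm HS}^2$ is at most the trace norm of $S-S'$.*

*(c) If $S\succeq aI$ with $a>0$, then $\|S^{1/2}-S'^{1/2}\|\le a^{-1/2}\|S-S'\|$ in both the operator and Hilbert–Schmidt norms.*

*Proof.* Part (a) is due to Araki and Yamagami (1981), and part (b) to Powers and Størmer (1970). Part (c) follows from
$$S^{1/2}-S'^{1/2}=\int_0^\infty e^{-tS^{1/2}}(S-S')\,e^{-tS'^{1/2}}\,dt.\qquad∎$$

**Lemma B.3.** *If random vectors $Z,Z'$ have covariances $\Sigma,\Sigma'\preceq(C/d)I$, then*
$$\|\mathbb EZ-\mathbb EZ'\|+|\Sigma-\Sigma'|\le C'\|Z-Z'\|_{L^2}.$$

*Proof.* The bound on the means is Jensen's inequality. After centering,
$$\Sigma-\Sigma'=\mathbb E[(Z-Z')\otimes Z]+\mathbb E[Z'\otimes(Z-Z')].$$
For a scalar random variable $\chi$, we have $\|\mathbb E[\chi Z]\|\le\|\Sigma\|_{\rm op}^{1/2}\|\chi\|_{L^2}$, and likewise for $Z'$. Apply this to each coordinate of $Z-Z'$ and sum the squares. ∎
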